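# A Cube Law for Truncated-Quadratic Aggregation in Byzantine-Robust Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $f$ of $n$ clients are Byzantine, no aggregation rule has a robustness coefficient below $\kappa_0=f/(n-2f)$. The truncated-quadratic (TQ) iteration, which discards all inputs beyond a threshold, was recently proposed as an improvement on centered clipping. Its stated coefficient has order $\kappa_0^2$ as $f/n\to1/2$. We show that this guarantee is false and compute the exact coefficient, which grows as $8\kappa_0^3$. We then determine how much a better threshold can help. Every threshold computed from the good inputs, and every threshold computed from the distances to the iterate, has coefficient at least $\kappa_0^3$. For the first class we find the optimum in closed form at every Byzantine fraction. Next, we show that the growth exponent of a redescending loss is determined by the shape of its score at the peak, and that a truncated-cubic loss removes the gap. Finally, we derive the exact error floor and breakdown point of TQ-based learning under heterogeneous data.

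## I. Introduction

Federated learning (FL) trains a model from updates that many clients send to a server. Some clients may be Byzantine and send arbitrary vectors, so the server uses a robust aggregator in place of the average. The aggregator is judged by its robustness coefficient, the worst ratio of its squared error to the variance of the good inputs [2].

Centered clipping (CC) [3] shortens the inputs that lie far from the current estimate. Wang et al. [1] observe that shortened outliers still bias the result, and they propose to discard them by iterating on the TQ loss. With $\delta=f/n$, their Theorem 3 states that this iteration reaches the coefficient
$$\kappa_{\rm st}(\delta)=\frac{4\delta}{1-2\sqrt{\delta(1-\delta)}}$$
from any initial point. The threshold in that theorem uses the mean and variance of the good inputs.

However, an input at the threshold has the largest possible influence, while an input just beyond it has none. A slight spread among the good clients can therefore cost them their majority. We measure this effect exactly. The contributions are:

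- (i) We give a counterexample to [1, Theorem 3] and find the exact coefficient for its threshold.
- (ii) We prove the lower bound $\kappa_0^3$ for two broad classes of thresholds. We find the exact optimum for one class, and the optimal order near $\delta=1/2$ for the other.
- (iii) We compute the growth exponent for redescending losses with power-law peaks. We also give a bounded loss for which the guarantee stated in [1] does hold.
- (iv) We obtain matching lower and upper bounds for learning with TQ.

Section II discusses earlier work. Section III analyzes TQ as proposed, and Section IV treats other thresholds and losses. Section V concerns learning, Section VI evaluates the formulas, and Section VII concludes. Table I lists the notation.

**Table I. Notation.**

| Symbol | Meaning |
|---|---|
| $\mathcal G,\ \mathcal B$ | good and Byzantine clients, with $1\le f<n/2$ |
| $m=n-f,\ j=n-2f$ | number of good clients, and their surplus |
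| $\xi=j/f$ | equals $1/\kappa_0=(1-2\delta)/\delta$ |
| $\epsilon=f/m,\ \eta=j/m$ | satisfy $\epsilon=1/(1+\xi)=1-\eta$ |
| $\mathbb E$ | average over $i\in\mathcal G$ |
| $\bar x,\ \sigma^2$ | $\mathbb E x_i$ and $\mathbb E\lVert x_i-\bar x\rVert^2$ |
| $D_k$ | error $\lVert v_k-\bar x\rVert$ of the $k$th iterate |

## II. Related Works

Allouah et al. [2] introduced $(f,\kappa)$-robustness and proved that every rule has $\kappa\ge\kappa_0$. Bareilles et al. [4] bound the best coefficients of Krum and MultiKrum and ask for those of other rules.

Thresholds computed from the good inputs are common in the analysis of clipping [3], [5]. The closest comparison of clipping with discarding is due to Gaucher et al. [6]. In a one-step summation model, they prove the constants $4$ for discarding the longest vectors, $2$ for practical clipping and $1$ for clipping with an oracle. These are upper bounds, so they do not separate the two operations. The same authors give a Huber-type rule with coefficient $2f/(n-3f)$ [7]. Otsuka et al. [8] prove an upper bound for a truncated mean with a supplied center and radius. We know of no earlier lower bound for the TQ iteration beyond $\kappa_0$.

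In robust statistics, TQ is the skipped mean [9], and steeply descending scores have long been considered undesirable [10]. Our results quantify that concern for Byzantine inputs. The upper bounds use quadratic majorants, as in Cantelli's inequality. The hard instance in Theorem 2 equalizes all thresholds, an idea familiar from equal-revenue distributions and from pricing under moment constraints [11].

## III. Limitations of TQ

Given inputs $x_1,\dots,x_n\in\mathbb R^d$ and a weight function $\omega:[0,\infty)\to[0,1]$, consider
$$v_{k+1}=v_k+\frac1n\sum_{i=1}^n(x_i-v_k)\,\omega\!\left(\frac{\|x_i-v_k\|}{\tau_k}\right).\tag{1}$$
If $\tau_k=0$, the iterate does not move. TQ has $\omega=\mathbf 1_{[0,1]}$, and CC has $\omega(r)=\min(1,1/r)$. The threshold analyzed in [1] is
$$\tau_k^2=(D_k^2+\sigma^2)/\epsilon.\tag{2}$$
Its plug-in version replaces $\bar x$ by the coordinate-wise median of all inputs. It replaces $\sigma^2$ by the sum of the squared coordinate-wise median absolute deviations (MAD).

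**Definition 1.** The *coefficient* $\kappa(n,f)$ of (1) with a given threshold rule is the least $\kappa$ such that $\limsup_kD_k^2\le\kappa\sigma^2$ for all dimensions, inputs, good sets and initial points. For rational $\delta$, let $\kappa(\delta)$ be its supremum over $f/n=\delta$.

A *trap* is an instance in which $v_0=0$ gives $v_k=0$ for all $k$. Its *ratio* is $D_0^2/\sigma^2$. All our lower bounds come from traps, so they also hold for every finite number of steps.

**Example 1.** Let $n=25$ and $f=12$, a size used in the experiments of [1]. Twelve good clients send $20$, one good client sends $21$, and the Byzantine clients send $-20$. At $v_0=0$, rule (2) gives $\tau_0^2=436.75$, which lies between $20^2$ and $21^2$. The input $21$ is discarded and the others cancel. This is a trap with ratio
$$\frac{(261/13)^2}{12/169}=5676.75,$$
whereas $\kappa_{\rm st}=48(25+2\sqrt{156})<2400$. Hence [1, Theorem 3] is false. The plug-in rule is trapped as well: the median is $20$ and the MAD is $1$, so $\tau_0^2=401\cdot13/12\approx434.4$.

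**Example 2.** Attackers can also lead the iterate into this trap from a good start. Keep the good inputs of Example 1 over many rounds. Start at their median $20$, and begin each later round at the previous output.

For $v\in[0,20]$, the threshold satisfies $\tau(v)^2=(20-v)^2+(21-v)^2/12$. It decreases in $v$, and $20-v+c\le\tau(v)<21-v$ for a constant $c>0$. In a round that begins at $v$, the attackers send $z=\max\{v-\tau(v),-20\}$. Each step then covers $24/25$ of the distance to $(20+z)/2$, which lies in $[0,\max\{v-c/2,0\}]$. The outputs therefore converge to $0$.

The next theorem gives the worst case at every $\delta$.

**Theorem 1.** Let $a\in(0,1)$ solve $1/a-a=\xi$. The coefficient of TQ with rule (2) is
$$\kappa_{\rm TQ}(\delta)=\frac{a(2-a)^2}{(1-a)^3}.$$

*Proof:* See Appendix B.

As $\delta\to0$, we have $\kappa_{\rm TQ}\sim4\delta$, so the leading constant in [1] is sharp for its threshold. As $\delta\to1/2$, we have $\kappa_{\rm TQ}\sim8\kappa_0^3$, while $\kappa_{\rm st}\sim16\kappa_0^2$.

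## IV. Robust Aggregation via Other Thresholds and Losses

One may hope that the failure comes only from the particular formula (2). We consider two classes of alternatives.

**Definition 2.** An *oracle rule* sets $\tau_k$ to an arbitrary function of $n$, $f$, $v_k$ and the good inputs. A *distance rule* sets $\tau_k$ to an arbitrary function of $n$, $f$ and the list $(\|x_i-v_k\|)_{i\le n}$.

Oracle rules include (2) and all quantiles of the good distances. Distance rules include constant thresholds and all order statistics of the observed distances.

**Theorem 2.** TQ with any oracle rule has $\kappa(n,f)\ge\kappa_0^3$ for all $n$ and $f$. The minimum of $\kappa(\delta)$ over oracle rules is
$$\kappa_\star(\delta)=\frac{e^{\xi}}{\xi\cosh\xi-\sinh\xi}.$$
With $r_i=\|x_i-v_k\|$, it is attained by
$$\tau_k\in\arg\min_{\tau\ge0}\Big\{f\tau+\sum_{i\in\mathcal G:\,r_i>\tau}r_i\Big\}.\tag{3}$$

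*Proof:* See Appendix C.

Thus $\kappa_\star\sim2\delta$ as $\delta\to0$, and $\kappa_\star\sim3\kappa_0^3$ as $\delta\to1/2$. Full knowledge of the good inputs improves on (2) by factors of only $2$ and $8/3$ in these two limits.

**Theorem 3.** TQ with any distance rule, or with the plug-in rule of [1], has $\kappa(n,f)\ge\kappa_0^3$. Conversely, setting $\tau_k$ to $1+\eta/2$ times the $\lceil n/2\rceil$th smallest distance gives $\kappa(n,f)\le1152(1+\kappa_0)^3$.

*Proof:* See Appendix D.

For example, when $n=2f+1$, all these rules have coefficient at least $f^3$, while $\kappa_0=f$.

To locate the source of the exponent $3$, we now vary the loss. Define the *score* $\psi(r)=r\omega(r)$ and its height $P=\sup\psi$, assumed finite and positive.

**Assumption 1 (Peak shape).** The score is continuous on $[0,1]$ and $\psi(1)=P$. There are exponents $\alpha_-,\alpha_+\in[0,\infty)$ and constants $c_1,c_2>0$ such that the deficit $\Delta=1-\psi/P$ satisfies
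$$c_1\min(|r-1|,1)^{\alpha_\pm}\le\Delta(r)\le c_2\min(|r-1|,1)^{\alpha_\pm}\quad\text{whenever }\pm(r-1)>0.$$

Continuity forces $\alpha_->0$.

**Theorem 4.** Under Assumption 1, let $\alpha=\min(\alpha_-,\alpha_+)$ and $\beta=\max(\alpha_-,\alpha_+)$. As $\delta\to1/2$, the infimum of $\kappa(\delta)$ over oracle rules is $\Theta(\kappa_0^\gamma)$, where
$$\gamma=1+\frac{(2-\alpha)_+}{\beta}.$$
The implied constants depend only on $\psi$.

*Proof:* See Appendix E.

TQ has $(\alpha_-,\alpha_+)=(1,0)$, so $\gamma=3$. The triangular score $\min\{r,(2-r)_+\}$ has $\gamma=2$. The Tukey, Cauchy and Welsch (correntropy) scores have $\gamma=1$. The cube law is therefore caused by the jump at the peak. A bounded loss need not suffer from it, and can even attain $\kappa_0$.

**Theorem 5.** Use (1) with $\omega(r)=(1-r)_+$ and twice the threshold (2). Then
$$D_{k+1}\le\delta D_k+\sqrt{\delta(1-\delta)(D_k^2+\sigma^2)},\tag{4}$$
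and $\kappa(n,f)=\kappa_0$.

*Proof:* See Appendix E.

This weight comes from the truncated-cubic loss, equal to $r^2/2-r^3/(3\tau)$ for $r\le\tau$ and constant afterwards. It still ignores distant inputs. It is also the average TQ weight for a threshold drawn uniformly from $[0,\tau]$. Unrolling (4) with $\sqrt{D_k^2+\sigma^2}\le D_k+\sigma$ gives the bounds stated for TQ in [1, Theorem 3]. For clipping, an optimal one-step bound with an oracle threshold was already given in [6].

## V. Robust FL via TQ

### A. Algorithm

We consider the momentum method of [1] with exact gradients. Good client $i$ has a loss $F_i$, and $F=\mathbb EF_i$. Starting from $g_i^0=0$, round $t$ computes
$$g_i^t=\mu g_i^{t-1}+(1-\mu)\nabla F_i(w^{t-1}),\qquad w^t=w^{t-1}-\lambda v^t.$$
Here $v^t$ is the result of finitely many TQ steps on the received vectors. These steps start either at $0$ or at the previous aggregate $v^{t-1}$, with $v^0=0$.

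### B. Theoretical Analysis

**Assumption 2 (Gradient dissimilarity [12]).** The function $F$ is $L$-smooth and bounded below by $F^*$. For all $w$,
$$\mathbb E\|\nabla F_i(w)-\nabla F(w)\|^2\le G^2+B^2\|\nabla F(w)\|^2.$$

Under this assumption, no algorithm has a breakdown point above $1/(2+B^2)$ [12]. That value solves $\kappa_0B^2=1$.

**Theorem 6.** Let $\kappa=\kappa_{\rm TQ}(\delta)$ for rule (2), or $\kappa=\kappa_\star(\delta)$ for an arbitrary oracle rule. Fix $\zeta>0$.

- (a) If $\kappa B^2>1$, then for some $n$ there are strongly convex quadratic losses with a common minimizer that satisfy Assumption 2 and have the following property. For every $w^0$, the attackers can keep $w^t=w^0$ for all $t$.
- (b) If $\kappa B^2<1$ and $G>0$, then for some $n$ there are quadratic losses satisfying Assumption 2, a point $w^0$ and an attack such that, for all $t$,
$$\|\nabla F(w^t)\|^2\ge\frac{\kappa G^2}{1-\kappa B^2}-\zeta.$$
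- (c) If $\kappa B^2<1$, use rule (2) or (3), respectively, with $\mu=0$, $\lambda=1/L$ and enough TQ steps per round. Then under every attack,
$$\frac1T\sum_{t=0}^{T-1}\|\nabla F(w^t)\|^2\le\frac{\kappa G^2+\zeta+2L(F(w^0)-F^*)/T}{1-\kappa B^2}.$$

Parts (a) and (b) hold for every $\mu$, every $\lambda$ and any number of TQ steps.

*Proof:* See Appendix F.

Hence the breakdown point is the solution of $\kappa(\delta)B^2=1$. For small $B$, it falls short of $1/2$ by $\Theta(B^{2/3})$, whereas the general limit falls short by only $\Theta(B^2)$.

Assumption 2 is a mean-square condition. The convergence theorem of [1] also assumes a bound on the largest deviation, and we do not claim that its conclusion fails under that stronger assumption.

## VI. Numerical Values

Table II evaluates the closed forms above. No simulations are involved.

**Table II. Robustness coefficients.**

| $\delta$ | Lower bound $\kappa_0$ | Best oracle $\kappa_\star$ | Rule (2), $\kappa_{\rm TQ}$ | Stated in [1] |
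|---|---|---|---|---|
| 0.10 | 0.125 | 0.286 | 0.643 | 1 |
| 0.20 | 0.333 | 0.995 | 2.57 | 4 |
| 0.30 | 0.75 | 4.04 | 11.4 | 14.4 |
| 0.40 | 2 | 38.6 | 110 | 79.2 |
| 0.45 | 4.5 | 340 | 945 | 359 |
| 0.48 | 12 | 5630 | 15300 | 2400 |

The stated coefficient is a valid limiting bound in the first three rows and fails in the last three. In the last row, no oracle rule attains it.

For $B=1$, the breakdown point of learning is $0.130$ with rule (2) and $0.200$ with the best oracle, against the general limit $0.333$. For $B=0.1$, the three values are $0.397$, $0.426$ and $0.498$.

## VII. Conclusion

Near the breakdown point, the coefficient of the TQ iteration is of the order of the cube of the universal lower bound. Neither knowledge of the good inputs nor a threshold fitted to the observed distances changes this exponent. Smoothing the peak of the score does.

Our lower bounds concern arbitrary, zero or warm starts, with thresholds as in Definition 2 or [1]. They do not cover the global TQ minimizer, restarts from another robust estimate, or thresholds that are randomized or swept within a round. The exact constant for distance rules remains open.

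## Appendix A: Basic Tools

Fix one step of (1). Write $v=v_k$, $D=D_k$, $\tau=\tau_k$ and $r_i=\|x_i-v\|$. Since $\mathbb Er_i^2=D^2+\sigma^2$ and $\mathbb Er_i\ge D$,
$$\mathbb E(r_i-c)^2\le\sigma^2+(D-c)^2\qquad(c\ge0).\tag{5}$$
The function $r/(r-c)^2$ decreases for $r>c$, so
$$\mathbb E[r_i\mathbf 1_{r_i>\tau}]\le\tau\,\frac{\sigma^2+(D-c)^2}{(\tau-c)^2}\qquad(0\le c<\tau).\tag{6}$$

**Lemma 1.** We have $D_{k+1}\le\delta D+(1-\delta)U$, where
$$U=\mathbb E\big[r_i(1-\omega(r_i/\tau))\big]+\epsilon P\tau,$$
and $U=\mathbb Er_i$ if $\tau=0$.

*Proof:* The case $\tau=0$ follows from $\mathbb Er_i\ge D$. Otherwise, with $\omega_i=\omega(r_i/\tau)$,
$$\bar x-v_{k+1}=\delta(\bar x-v)+(1-\delta)\mathbb E[(x_i-v)(1-\omega_i)]-\frac1n\sum_{i\in\mathcal B}(x_i-v)\omega_i.$$
Each Byzantine summand has norm at most $P\tau$, and $\delta=(1-\delta)\epsilon$. ∎

**Lemma 2.** Suppose that $D_{k+1}\le\delta D_k+(1-\delta)\Phi(D_k)$ for a continuous $\Phi$. If $\Phi\le D^*$ on $[0,D^*]$ and $\Phi(D)<D$ for $D>D^*$, then $\limsup D_k\le D^*$.

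*Proof:* The sequence cannot leave $[0,D^*]$. If it never enters, it decreases to a limit $D\ge D^*$ with $D\le\Phi(D)$. This forces $D=D^*$. ∎

We also use the *symmetric trap*. It has $f$ good inputs at $1$, $j$ good inputs at $0$ and the Byzantine inputs at $-1$. It is a trap for every weight and threshold, and its ratio is $\kappa_0$. In particular, the bounds $\kappa(n,f)\ge\kappa_0^3$ need proof only for $\xi<1$, in which case $f\ge2$.

## Appendix B: Proof of Theorem 1

*Upper bound.* If $\sigma=0$, then $U=\sqrt\epsilon D$ and $D_k\to0$. Let $\sigma>0$ and put $s=D/\tau$. Both $s$ and $\tau$ increase with $D$, and $s$ ranges over $[0,\sqrt\epsilon)$.

For $s\le\epsilon$, (6) with $c=0$ gives $U\le\Phi(D):=2\epsilon\tau$. For $s\ge\epsilon$, define
$$u=\frac{s-\epsilon}{1-s}\in[0,\sqrt\epsilon),\qquad p=\frac{\epsilon-u^2}{1-u^2}.$$
Direct substitution gives
$$s=p+(1-p)u,\quad \epsilon=p+(1-p)u^2,\quad \sigma^2=\tau^2p(1-p)(1-u)^2.\tag{7}$$
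With $c=u\tau$, the right side of (6) equals $p\tau$. Hence
$$U\le\Phi(D):=(\epsilon+p)\tau=\frac{\sigma}{\sqrt{1-\epsilon}}\sqrt{\frac{1+u}{1-u}}\;\frac{\epsilon+p}{\sqrt p}.$$

The two definitions of $\Phi$ agree at $s=\epsilon$. As $D$ grows, $u$ increases and $p$ decreases from $\epsilon$, so both variable factors above increase. Thus $\Phi$ is continuous and increasing. Moreover,
$$D-\Phi(D)=\tau\big((1-p)u-\epsilon\big)=\epsilon\tau\Big(\frac{\xi u}{1-u^2}-1\Big).\tag{8}$$
The last bracket increases in $u$, vanishes at $u=a$ and is positive at $u=\sqrt\epsilon$. So Lemma 2 applies, with $D^*$ the value of $D$ at which $u=a$.

At that point $\epsilon=a/(1+a-a^2)$ and $1-p=\epsilon/a$. It follows that $p=(1-p)a(1-a)$ and $s=(1-p)a(2-a)$. By (7),
$$\frac{(D^*)^2}{\sigma^2}=\frac{s^2}{p(1-p)(1-a)^2}=\frac{a(2-a)^2}{(1-a)^3}.$$

*Lower bound.* Fix $0<u<a$. Place a fraction $p$ of the good inputs at $1$ and the rest at $u$, and let $v_0=0$. For $p=(\epsilon-u^2)/(1-u^2)$, equations (7) and (8) give $\tau_0=1$ and $(1-p)u<\epsilon\tau_0$.

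Decrease $p$ slightly to a rational number, and choose $n$ so that $pm$ is an integer. Now $u<\tau_0<1$, and still $(1-p)u<\epsilon\tau_0$. Byzantine inputs at $-(1-p)u/\epsilon$ are retained, and they cancel the retained good inputs. This is a trap. Its ratio tends to $\kappa_{\rm TQ}$ as the perturbation vanishes and $u\uparrow a$. ∎

## Appendix C: Proof of Theorem 2

*Lower bound.* Let $f\ge2$ and $q=f/(f-1)$. Take the good inputs
$$y_i=q^{(i-f)_+},\qquad i=1,\dots,m.$$
We claim that $\sum_{i\le l}y_i\le fy_l$, with equality for $l\ge f$. This is clear for $l\le f$. For $l>f$ it follows by induction, because $fy_{l-1}=(f-1)y_l$.

Let $\tau$ be the threshold that the oracle rule chooses at $v_0=0$. Each attacker sends $-\frac1f\sum_{y_i\le\tau}y_i$. By the claim, this value has magnitude at most $\tau$. It is therefore retained, and the instance is a trap with $D_0=fq^j/m$.

Suppose that $\xi<1$. The numbers $y_i-1$ lie in $[0,Z]$, where $Z=q^j-1\le\xi q^j$ by Bernoulli's inequality. Their mean $z$ is at most $jZ/m\le Z/2$. Therefore
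$$\sigma^2\le z(Z-z)\le fjZ^2/m^2,$$
and the ratio is at least $f/(j\xi^2)=\kappa_0^3$.

For any fixed $\xi$, let $f\to\infty$. Then $q^j\to e^\xi$, and
$$\sum_iy_i^2=f+\frac{f^2}{2f-1}(q^{2j}-1).$$
Thus $D_0\to\epsilon e^\xi$ and $\mathbb Ey_i^2\to\epsilon(1+e^{2\xi})/2$. The ratio tends to
$$\frac{2}{(1+\xi)(1+e^{-2\xi})-2}=\kappa_\star.\tag{9}$$

*Upper bound.* Rule (3) minimizes $U(\tau)=\mathbb E[r_i\mathbf 1_{r_i>\tau}]+\epsilon\tau$. The minimum is attained at $0$ or at some $r_i$. If $\sigma=0$, it is at most $\epsilon D$, and $D_k\to0$. Assume $\sigma>0$.

For $c\ge0$ and $\ell>0$, the function
$$h(r)=\Big(1-\frac{(r-c)_+^2}{\ell r}\Big)_+$$
decreases continuously from $1$ to $0$. It is therefore the survival function of a random threshold, whose mean is $W(c,\ell)=\int_0^\infty h$. The minimum of $U$ is at most its average over this threshold. By (5),
$$\min_\tau U(\tau)\le\frac{\sigma^2+(D-c)^2}{\ell}+\epsilon W(c,\ell).\tag{10}$$
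The function $W$ is nondecreasing in $c$ and homogeneous of degree one in $(c,\ell)$.

Put $b=e^{-\xi}\le\epsilon$ and $\ell_0=(1-b)^2$. Rescale so that $\sigma^2=\epsilon^2/\kappa_\star$, which equals $\epsilon(1+b^2)/2-\epsilon^2$ by (9). For $(c,\ell)=(b,\ell_0)$, the function $h$ reaches zero at $r=1$. Hence $W(b,\ell_0)=1-I/\ell_0$, where
$$I=\int_b^1\frac{(r-b)^2}{r}\,dr=\frac{1-b^2}2-2b(1-b)+b^2\xi.$$
Using $\epsilon(1+\xi)=1$, we find $\sigma^2+(\epsilon-b)^2=\epsilon I$. So the right side of (10) equals $\epsilon$ when $(D,c,\ell)=(\epsilon,b,\ell_0)$.

For $D\le\epsilon$, take $c=\min(b,D)$ and $\ell=\ell_0$. Neither term of (10) increases, so $\min U\le\epsilon$. For $D=\theta\epsilon$ with $\theta>1$, take $(c,\ell)=(\theta b,\theta\ell_0)$. This gives
$$\min U\le D-\frac{(\theta^2-1)\sigma^2}{\theta\ell_0}<D.$$
Lemmas 1 and 2 yield $\limsup D_k^2\le\epsilon^2=\kappa_\star\sigma^2$. ∎

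## Appendix D: Proof of Theorem 3

*Distance rules.* Let $\xi<1$ and $b=1/(1-\xi)$. Let $\tau$ be the threshold chosen when the first $f$ distances equal $1$ and the other $m$ equal $b$. Both instances below have this list of distances from $v_0=0$.

If $\tau<b$, make the first $f$ inputs Byzantine and space them evenly on the unit circle. Put all good inputs at one point of norm $b$. This is a trap with $\sigma=0$, so the coefficient is infinite.

If $\tau\ge b$, put $f$ good inputs at $1$, $j$ good inputs at $b$ and the Byzantine inputs at $-b$. All are retained, and their sum is $f-(f-j)b=0$. Here $D_0=fb/m$ and $\sigma^2=fj(b-1)^2/m^2$. Since $(b-1)/b=\xi$, the ratio is $\kappa_0^3$.

*The plug-in rule.* For $\xi<1$, put $f$ good inputs at $1$, $j$ good inputs at $1+\xi$ and the Byzantine inputs at $-1$. The median is $1$ and the MAD is $\xi$. At $v_0=0$, the squared threshold is $(1+\xi)(1+\xi^2)$, which lies strictly between $1$ and $(1+\xi)^2$. This is a trap with $D_0\ge f/m$ and $\sigma^2=fj\xi^2/m^2$, so its ratio is at least $\kappa_0^3$.

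*Upper bound.* Let $R$ be the $\lceil n/2\rceil$th smallest distance. At least $j/2$ good distances are at most $R$, and at least $j/2$ are at least $R$. By (5) with $c=D$,
$$|R-D|\le\sigma\sqrt{2/\eta}=\eta D^*/8,\qquad D^*:=\sigma\sqrt{128/\eta^3}.$$
If $D>D^*$, then $1+\eta/4\le\tau/D\le1+3\eta/4$. By (6) with $c=D$,
$$U\le\tau(\epsilon+\eta/8)\le(1-\eta/8)D.$$
If $D\le D^*$, the step has length at most $\tau\le2D^*$. Hence $\limsup D_k\le3D^*$. The claim follows because $1/\eta=1+\kappa_0$. ∎

## Appendix E: Proofs of Theorems 4 and 5

Since $\eta\sim1/\kappa_0$ as $\delta\to1/2$, we prove Theorem 4 in terms of a small $\eta$.

*Theorem 4, lower bound.* For $\alpha\ge2$, use the symmetric trap. Otherwise, define $t<1/4$ by $c_1t^\beta=4\eta$, and choose a rational $p\in[t^{\beta-\alpha}/4,\ t^{\beta-\alpha}/2]$. Place a fraction $p$ of the good inputs at $1\pm4t$, using the sign for which $\alpha_\pm=\alpha$. Place the rest at $1$, and let $v_0=0$.

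A zero threshold is trapped trivially. For $\tau>0$ there are two cases.

- If $|1/\tau-1|\ge t$, the inputs at $1$ give $\mathbb E\Delta(r_i/\tau)\ge c_1t^\beta/2\ge\eta$.
- Otherwise, $(1\pm4t)/\tau$ lies on the chosen side of $1$, at distance at least $t$. Then $\mathbb E\Delta(r_i/\tau)\ge pc_1t^\alpha\ge\eta$.

In both cases, the good summands in (1) total at most $m\tau P(1-\eta)=f\tau P$. The score takes every value in $[0,P]$, so the attackers can cancel them exactly. The resulting trap has $D_0\ge1/2$ and $\sigma^2\le16pt^2\le8t^{2+\beta-\alpha}$. Its ratio is $\Omega(\eta^{-\gamma})$.

*Theorem 4, upper bound.* Now define $t\le1/2$ by $c_2(2t)^\beta=\eta/2$. Let $\rho=1\pm t$, using the sign for which $\alpha_\pm=\beta$.

If $|r-\rho|\le t$, then $\Delta(r)\le\eta/2$. Otherwise $|r-1|\le2|r-\rho|$, and so $\Delta(r)\le c_2(2|r-\rho|)^{\min(\alpha,2)}$. For all $r\ge0$, therefore,
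$$\Delta(r)\le\eta/2+A(r-\rho)^2,\qquad A=4c_2t^{-(2-\alpha)_+}.$$
Take $\tau=D/\rho$. Using (5) with $c=D$, and $\mathbb Er_i\le D+\sigma^2/(2D)$, we get
$$U=\mathbb Er_i-\tau P\big(\eta-\mathbb E\Delta(r_i/\tau)\big)\le D-\frac{P\eta D}{2\rho}+\frac{(1+2PA\rho)\sigma^2}{2D}.$$
This is below $D$ whenever
$$D^2>(D^*)^2:=\frac{\rho(1+2PA\rho)}{P\eta}\,\sigma^2=O(\eta^{-\gamma})\sigma^2.$$
Use this threshold for $D>D^*$, and use $\tau=0$ otherwise. Lemma 2 applies, with $\Phi(D)=D$ on $[0,D^*]$. ∎

*Theorem 5.* Here $P=1/4$ and $r(1-\omega(r/\tau))\le r^2/\tau$. With the stated threshold,
$$U\le\frac{D^2+\sigma^2}{\tau}+\frac{\epsilon\tau}4=\sqrt{\epsilon(D^2+\sigma^2)}.$$
Lemma 1 gives (4), and Lemma 2 applies with $(D^*)^2=\kappa_0\sigma^2$. The symmetric trap gives equality. ∎

## Appendix F: Proof of Theorem 6

After rescaling, Appendices B and C provide positive scalars $y_i$, $i\in\mathcal G$, with mean $1$ and variance $1/K$, where $K$ is arbitrarily close to $\kappa$. Every real multiple of $(y_i)$ can be completed to a trap. For rule (2), this follows from scale equivariance. For an arbitrary oracle rule, it holds because the construction in Appendix C defeats every threshold.

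Suppose that $\nabla F_i(w^0)=y_iw^0$ for all good clients. While the model stays at $w^0$, their momenta are $(1-\mu^t)y_iw^0$. The attackers complete these to a trap in every round. By induction, $v^t=0$ and $w^t=w^0$ for all $t$.

We give such losses with $\nabla F(w)=w$, so that $L=1$. Replacing $F_i(w)$ by $F_i(Lw)/L$ and $w^0$ by $w^0/L$ covers any other $L$.

(a) Choose $K$ with $KB^2\ge1$, and let $F_i(w)=y_iw^2/2$. The gradient variance is $w^2/K\le B^2w^2$. The condition on the gradients holds at every $w^0$.

(b) Choose $K$ with $KB^2<1$, and let $w^0=\sqrt{KG^2/(1-KB^2)}$. Then $(w^0)^2=K(G^2+B^2(w^0)^2)$. Define quadratic losses by
$$\nabla F_i(w)=w+(y_i-1)\frac{K(G^2+B^2w^0w)}{w^0}.$$
They satisfy $\nabla F_i(w^0)=y_iw^0$. By the Cauchy–Schwarz inequality, their gradient variance is
$$\frac{K(G^2+B^2w^0w)^2}{(w^0)^2}\le G^2+B^2w^2.$$
The squared gradient stays at $KG^2/(1-KB^2)$. Taking $K$ close enough to $\kappa$ proves (b).

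(c) By Theorem 1 or 2, finitely many TQ steps give
$$\|v^t-\nabla F(w^{t-1})\|^2\le\kappa\big(G^2+B^2\|\nabla F(w^{t-1})\|^2\big)+\zeta.$$
The standard descent inequality for inexact gradients (see, e.g., [7], [12]) reads
$$F(w^t)\le F(w^{t-1})-\frac{\|\nabla F(w^{t-1})\|^2-\|v^t-\nabla F(w^{t-1})\|^2}{2L}.$$
Summing over $t=1,\dots,T$ proves (c). ∎
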